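\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sx}{\mathcal P}
\newcommand{\Sn}{\mathcal S}
\newcommand{\LOO}{\mathrm{LOO}}

\title[Admissibility of distributionally robust models]{Admissibility of distributionally robust empirical optimization models and their calibration}
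\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which distributionally robust optimization models, and which ways of calibrating them, are admissible when decisions are judged by their out-of-sample expected reward. For smooth strongly concave rewards, very few are. Consider any worst-case model on three or more scenarios whose ambiguity shrinks with the sample size $n$. Unless its worst-case sensitivity is a constant multiple of the variance, it is dominated on some quadratic problem: for all large $n$, another rule has a leave-one-out score at least as high on every data set, and a strictly higher expected reward under every distribution of full support. This rules out $\phi$-divergence, total variation and Wasserstein balls. In contrast, the smooth $\phi$-divergence \emph{penalty} model with robustness parameter $\delta=\Delta/n$ cannot be uniformly improved at order $n^{-2}$ when $\Delta$ is a constant or a function of the in-sample optimal value. For generic finite-scenario problems with at least three decision variables, these are locally the only smooth calibrations with this property. Tuning $\delta$ by leave-one-out cross-validation or the bootstrap is inadmissible even for estimating a mean in two dimensions.
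\end{abstract}

\maketitle

\section{Introduction}

Distributionally robust optimization (DRO) replaces the sample average approximation (SAA) of an expected reward by a worst case over distributions near the empirical one. Its user makes two choices. The first is the model of ambiguity, such as a divergence or a transport distance, imposed as a constraint or as a penalty. The second is the calibration, which is the rule that turns the data into a value of the robustness parameter $\delta$. When DRO is used as protection against sampling error, both choices are judged by the out-of-sample expected reward.

Gotoh, Kim and Lim \cite{GKL21} expanded this reward for smooth $\phi$-divergence penalties. They found that a small $\delta$ may raise it or lower it, depending on the unknown distribution. No choice is best under every distribution, and so models and calibrations are usually compared one example at a time. One can still ask which choices are \emph{admissible}, meaning that no other decision rule does as well under every distribution and better under some. This paper shows that admissibility determines the model of ambiguity to leading order, and almost determines the calibration.

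\subsection*{Summary of contributions}

\begin{enumerate}
\item {\bf The penalty model is admissible.} Let $V(\PP)$ be the optimal expected reward under $\PP$, let $\PP_n$ be the empirical distribution, and take $\delta=h(V(\PP_n))/n$. We show that the worst-case distribution of the $\phi$-divergence penalty model is, to first order, the posterior mean under a prior that favors distributions with a low optimal value. It follows that no rule, however irregular, improves on it uniformly at order $n^{-2}$ (Theorem \ref{thm:adm}).

\item {\bf Every other model of ambiguity is dominated.} We allow an arbitrary convex uncertainty set or penalty on a finite set of scenarios, shrinking at an arbitrary rate. If its sensitivity is not a constant multiple of the variance, then it is dominated on some quadratic problem (Theorem \ref{thm:main}). The domination has no error term. For divergence balls calibrated to a confidence level, the average gain is of order $1/n$, which is the order of the whole regret of SAA.

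\item {\bf An admissible calibration depends only on the optimal value.} For generic finite-scenario problems with at least three decision variables, a smooth calibration $\delta=\Delta(\PP_n)/n$ is admissible if and only if $\Delta$ is constant along the level surfaces of $V$ (Corollary \ref{cor:iff}). A corresponding necessary condition holds on arbitrary sample spaces when the reward is affine in the uncertain data. Leave-one-out cross-validation and the bootstrap violate it (Theorem \ref{thm:example}).
\end{enumerate}

\subsection*{Other related literature}

The approximation of $\phi$-divergence DRO by variance regularization is developed in \cite{DGN,GKL18}. Other uncertainty sets lead to other measures of spread, called worst-case sensitivities in \cite{GKL20}. These results describe each model, but they do not say whether one measure of spread is statistically preferable to another. Theorem \ref{thm:main} does. Like Chentsov's theorem \cite{Chentsov}, it singles out the Fisher metric, although it assumes no invariance property.

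Most work on the out-of-sample reward compares DRO with SAA. Lam \cite{Lam} shows that smooth perturbations of SAA yield no first-order improvement under a non-degeneracy condition, and Lam and Wang \cite{LW} study when first-order gains are possible. Smaller gains are analyzed in \cite{AP,GKL23}. In particular, \cite{GKL23} shows that the best $\delta$ is of order $1/n$, that it gains an amount of order $n^{-2}$, and that it can be hard to estimate. Our benchmark is different, since we compare a robust model with all decision rules.

Van Parys, Mohajerin Esfahani and Kuhn \cite{VEK} prove that relative entropy balls give the least conservative \emph{certificates} with a prescribed rate of disappointment. There is no conflict with our results, which concern the reward that is earned. The penalty and constrained models trace out the same family of solutions on each data set \cite{BenTal,HS}, and are treated as interchangeable in \cite{GKL21}. We show that they differ as statistical procedures. Bayesian DRO \cite{SZL} combines a prior with an uncertainty set, whereas here the ordinary penalty model turns out to be approximately Bayes by itself.

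The proofs use several classical ideas. Admissible rules are limits of Bayes rules, so their correction terms are gradients \cite{Brown71,Brown81}; second-order versions for parametric estimation appear in \cite{DG,GS,Levit}. The induction in Theorem \ref{thm:adm} is a quantitative form of the stepwise Bayes argument of \cite{MGV}. Tilting towards a \emph{high} optimal value is used to induce exploration in \cite{KB,Zhang}. Our dominating rule is a Dutch book in the spirit of \cite{FP}, built on the graph of leave-one-out samples (compare \cite{HLW}). Theorem \ref{thm:general} uses Gromov's method for solving underdetermined linear differential equations algebraically \cite[Section 2.3.8]{Gromov}. To our knowledge, the Bayesian identity for DRO and the resulting characterizations of models and calibrations are new.

\subsection*{Notation}

The unit mass at $y$ is $e_y$, and $\Var$ denotes variance. For a finite set $\Y_0$ with $K$ elements, $\Sx(\Y_0)\subset\R^K$ is the simplex of distributions on $\Y_0$, and $\Sx^\circ$ is its relative interior. An integral $\int\cdot\,dp$ is taken with respect to the uniform probability measure on the simplex. We write $\Gamma(p)=\mathrm{diag}(p)-pp'$, so that $F'\Gamma(p)F=\Var_p[F]$. The positive constants $c$ and $C$ may change from line to line, and do not depend on $n$ or on the data.

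\subsection*{Outline of the paper}

Section \ref{sec:model} defines the penalty model and admissibility. Section \ref{sec:bayes} proves the Bayesian identity and the admissibility of the penalty model. Section \ref{sec:models} treats general worst-case models, and Section \ref{sec:calibration} treats calibration. Examples are given in Section \ref{sec:examples}, and Section \ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Robust empirical optimization}\label{sec:model}

Let $f(x,y)$ be the reward of a decision $x\in\R^d$ in a scenario $y$ from a measurable space $\Y$. The data $Y_1,\dots,Y_n$ are i.i.d.\ from an unknown distribution $\PP$. The next two assumptions hold throughout.

\begin{assumption}\label{ass:f}
The reward is measurable in $y$ and infinitely differentiable in $x$, and $\nabla_x^2f\preceq-\sigma I$ for a constant $\sigma>0$. The reward and each of its $x$-derivatives are bounded on $B\times\Y$ for every bounded $B\subset\R^d$.
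\end{assumption}

\begin{assumption}\label{ass:phi}
The function $\phi$ is closed and convex, equals $+\infty$ on $(-\infty,0)$, and satisfies $\phi\ge\phi(1)=0$. It is infinitely differentiable near $1$, and is normalized so that $\phi''(1)=1$.
\end{assumption}

Let $x(\PP)$ maximize $\E_\PP[f(x,Y)]$, and let $V(\PP)$ be the maximum. These maximizers form a bounded set. With $f$ and its derivatives evaluated at $x(\PP)$, define
\[
H(\PP)=-\E_\PP[\nabla_x^2f],\qquad \beta(\PP)=\mathrm{Cov}_\PP[\nabla_xf,\,f],\qquad \kappa(\PP)=\beta'H^{-1}\beta .
\]
On a finite set of scenarios, let $F(p)=(f(x(p),i))_i$ be the vector of optimal rewards. The envelope theorem gives
\begin{equation}\label{eq:envelope}
dV=\sum_iF_i(p)\,dp_i .
\end{equation}

For finitely supported $\PP$, the penalty model of \cite{GKL21} is
\begin{equation}\label{eq:dro}
x(\delta,\PP)=\argmax_x\ \min_{\QQ\ll\PP}\Big\{\E_\QQ[f(x,Y)]+\frac1\delta\,\E_\PP\Big[\phi\Big(\frac{d\QQ}{d\PP}\Big)\Big]\Big\}.
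\end{equation}
We write $\QQ(\delta,\PP)$ for the worst-case distribution at the solution, and $\delta=0$ means SAA. The following is a uniform version of the expansions in \cite{GKL21}; see Appendix \ref{app:expansion}.

\begin{proposition}\label{prop:expansion}
There is $\delta_0>0$ such that, uniformly over $0\le\delta\le\delta_0$ and finitely supported $\PP$, we have $x(\delta,\PP)=x(\QQ(\delta,\PP))$ and
\begin{align}
\frac{d\QQ(\delta,\PP)}{d\PP}(y)&=1-\delta\big(f(x(\PP),y)-V(\PP)\big)+O(\delta^2),\label{eq:Q}\\
x(\delta,\PP)&=x(\PP)-\delta H^{-1}\beta+O(\delta^2).\label{eq:x}
\end{align}
Along any segment $\PP+s\nu$ of such distributions, where $\nu$ has total variation norm at most $2$, the solution is smooth in $(\delta,s)$ with uniformly bounded derivatives of each order.
\end{proposition}

\subsection*{Admissibility}

A decision rule $\hat x=(\hat x_n)$ maps $n$ observations to a decision. Its out-of-sample expected reward is
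\[
\mu_n(\hat x;\PP)=\E_\PP\big[f(\hat x_n(Y_1,\dots,Y_n),Y_{n+1})\big].
\]
Suppose that the rule depends only on the empirical distribution. If $P$ is the empirical distribution of $n+1$ points, deleting the point $y$ leaves $P^{-y}=P-(e_y-P)/n$. The leave-one-out score of this data set is
\[
\LOO_n(\hat x;P)=\E_{Y\sim P}\big[f(\hat x_n(P^{-Y}),Y)\big].
\]
By exchangeability,
\begin{equation}\label{eq:loo}
\mu_n(\hat x;\PP)=\E_\PP\big[\LOO_n(\hat x;\PP_{n+1})\big].
\end{equation}
For a competing rule $\tilde x$, put $D_n(\PP)=\mu_n(\tilde x;\PP)-\mu_n(\hat x;\PP)$.

\begin{definition}\label{def:adm}
(a) The rule $\tilde x$ \emph{improves on} $\hat x$ if there are $\eta>0$ and a finite set $\Y_0\subset\Y$ such that
\begin{equation}\label{eq:improve}
\inf_\PP D_n(\PP)\ge-Cn^{-2-\eta}\ \text{ for large } n,\qquad\quad \limsup_{n\to\infty}\ n^2\!\int_{\Sx(\Y_0)}D_n(p)\,dp>0 .
\end{equation}
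The infimum is over all distributions on $\Y$. A rule is \emph{admissible} if no rule improves on it.

(b) Let $\Y$ be finite. The rule $\tilde x$ \emph{dominates $\hat x$ with margin $a_n>0$} if, for all large $n$,
\[
\LOO_n(\tilde x;P)\ge\LOO_n(\hat x;P)\ \text{ for every data set},\qquad\quad\int_{\Sx(\Y)}D_n(p)\,dp\ge c\,a_n .
\]
\end{definition}

Part (a) is a second-order notion, and $n^{-2}$ is the order of the gain from a well-chosen $\delta$. Part (b) allows no loss at all. By \eqref{eq:loo}, it implies that $D_n\ge0$ everywhere and that $D_n>0$ on $\Sx^\circ$. A rule that is dominated with margin at least $n^{-2}$ is inadmissible.

\subsection*{Caveat}

Our criterion is the expected reward under the distribution that generates the data, where the reward may include a utility function. The results do not apply to a decision maker who uses $\delta$ to express a separate preference for low variance, or to guard against a change in the distribution.

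\section{Statistics of robust solutions: A Bayesian identity}\label{sec:bayes}

By \eqref{eq:Q}, the adversary reweights the data by the centered reward. By \eqref{eq:envelope}, the reward is the gradient of the optimal value. The adversary therefore acts like a prior that depends on $V$.

To make this precise, fix a finite set $\Y_0$ with $K\ge2$ elements, and let $\delta_n=\Delta(\PP_n)/n$. Suppose that
\begin{equation}\label{eq:level}
\Delta\ge0\text{ is continuously differentiable on the closed simplex }\Sx(\Y_0),\text{ and }\ d\Delta\wedge dV=0 .
\end{equation}
The last condition says that $\Delta$ does not vary along level surfaces of $V$. The form $\Delta\,dV$ is then closed, so $\Delta\,dV=-d\log w$ for a positive $C^2$ function $w$ on the simplex. For instance, $w=e^{-\lambda V}$ when $\Delta$ is a constant $\lambda$. For $0<\alpha\le1$, define the unnormalized prior
\begin{equation}\label{eq:prior}
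\Pi_\alpha(dp)=w(p)\,\mathrm{Dirichlet}(\alpha,\dots,\alpha)(dp).
\end{equation}

\begin{proposition}\label{prop:bayes}
Suppose that \eqref{eq:level} holds. Uniformly over $\alpha$ and over all samples from $\Y_0$, the posterior mean of $p$ under $\Pi_\alpha$ is
\[
\bar p=\QQ(\delta_n,\PP_n)+O\big(\alpha/n+n^{-3/2}\big).
\]
\end{proposition}

\begin{proof}
Let $N$ be the vector of counts and $\hat p=N/n$. The posterior is proportional to $w$ times the $\mathrm{Dirichlet}(N+\alpha\mathbf 1)$ law. That law has mean $m=\hat p+O(\alpha/n)$ and covariance $\Gamma(m)/(n+K\alpha+1)$. It also satisfies $\E|p-m|^4=O(n^{-2})$. Expanding $w$ around $m$ gives
\[
\bar p=m+\frac{\E[(p-m)w(p)]}{\E[w(p)]}=\hat p+\frac1n\Gamma(\hat p)\nabla\log w(\hat p)+O\big(\alpha/n+n^{-3/2}\big).
\]
By \eqref{eq:envelope}, the $i$th coordinate of $\Gamma\nabla\log w$ is $-\Delta\,\hat p_i(F_i-V)$. Now compare with \eqref{eq:Q}.
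\end{proof}

\begin{theorem}\label{thm:adm}
Let $\Y$ be arbitrary, and suppose that \eqref{eq:level} holds for every finite $\Y_0\subset\Y$. Then the rule $x(\Delta(\PP_n)/n,\,\PP_n)$ is admissible. In particular, it is admissible when $\Delta=h(V)$ for a continuously differentiable function $h\ge0$.
\end{theorem}

The proof is in Appendix \ref{app:adm}. The difficulty is that $\alpha$ must tend to zero, and then almost all of the prior mass lies near the boundary of the simplex. We show, by induction on the number of distinct scenarios in the sample, that a competitor which never loses much must nearly coincide with the robust solution.

\section{Out-of-sample performance: General worst-case models}\label{sec:models}

In this section, $\Y=\{1,\dots,K\}$ with $K\ge3$. A sample is described by its vector of counts $N$.

\subsection{Preliminaries}

The solution of a worst-case problem has the form $x(q_n(N))$, where $q_n(N)$ is the worst-case distribution. We may regard $q_n(N)$ as a forecast of the next observation. The following result shows that inconsistent forecasts can be exploited. Call $p\in\Sx^\circ$ a point of \emph{full rank} if the gradients $\nabla_xf(x(p),i)$ span a space of dimension $K-1$. This requires $K\le d+1$.

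\begin{proposition}\label{prop:loop}
Let $U\subset\Sx^\circ$ be an open set of points of full rank, and let $0<\varepsilon_n\to0$. Suppose that, for large $n$ and whenever $N/n\in U$,
\[
\hat x_n(N)=x(q_n(N)),\qquad q_n(N)=N/n+\varepsilon_ns_n(N)\in\Sx(\Y),
\]
where the $s_n$ are uniformly bounded on compact subsets of $U$. Suppose also that, for almost every $p\in U$, we have $s_n(N)\to s(p)$ as $n\to\infty$ and $N/n\to p$. If the differential form
\begin{equation}\label{eq:omega}
\omega=\sum_i\frac{s_i(p)}{p_i}\,dp_i
\end{equation}
is not closed on $U$ in the sense of distributions, then $\hat x$ is dominated with margin $\varepsilon_n^2$.
\end{proposition}

The idea is as follows. The decision $\hat x_n(N)$ enters the leave-one-out score of each of the data sets $N+e_1,\dots,N+e_K$. A small change in this decision transfers score from one of these data sets to another, at a rate of exchange fixed by $q_n(N)$. Around a loop of data sets, the logarithm of the product of the rates is approximately $-n\varepsilon_n\oint\omega$. When this is positive, one can send score around the loop and keep a surplus. Appendix \ref{app:loop} gives the construction.

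\subsection{Main result}

A \emph{worst-case model} is a sequence of penalties $\alpha_n(q,p)\in[0,\infty]$ that are convex and lower semicontinuous in $q$ and satisfy $\alpha_n(p,p)=0$. An uncertainty set is a penalty with values $0$ and $\infty$. The model evaluates a reward vector $F\in\R^K$, and selects a decision, by
\begin{equation}\label{eq:general}
R_n(F,p)=\min_{q\in\Sx(\Y)}\big\{q'F+\alpha_n(q,p)\big\},\qquad \hat x_n=\argmax_xR_n\big(f(x,\cdot),\PP_n\big).
\end{equation}
We assume only that the model has a worst-case sensitivity, in the spirit of \cite{GKL20}.

\begin{assumption}\label{ass:S}
There are a sequence $0<\varepsilon_n\to0$ and a continuous function $\Sn$ such that
\[
\Sn_n(F,p):=\frac{p'F-R_n(F,p)}{\varepsilon_n}\longrightarrow\Sn(F,p)
\]
locally uniformly on $\R^K\times\Sx^\circ$.
\end{assumption}

The sensitivity $\Sn$ is convex in $F$ and is unchanged when a constant is added to $F$. It satisfies $\Sn\ge\Sn(0,p)=0$. It need not be differentiable, or symmetric in the scenarios.

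\begin{theorem}\label{thm:main}
Suppose that a worst-case model satisfies Assumption \ref{ass:S}. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] There is a constant $\lambda\ge0$ such that $\Sn(F,p)=\frac\lambda2\Var_p[F]$ for all $F$ and $p$.
\item[(ii)] There are $b\in\R^K$ and a positive definite matrix $G$ such that, for the reward
\begin{equation}\label{eq:quadratic}
f(x,i)=b_i+(G^{1/2}x)_i-\tfrac12|x|^2,\qquad x\in\R^K,
\end{equation}
the solution of \eqref{eq:general} is dominated with margin $\varepsilon_n^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The form $\omega$.} For \eqref{eq:quadratic}, every point of $\Sx^\circ$ has full rank, and $F(p)$ equals $b+Gp$ up to a multiple of $\mathbf 1$. By the minimax theorem, $\hat x_n=x(q_n)$, where $q_n$ attains the minimum in \eqref{eq:general} at $F(q_n)$. Hence $-s_n=(N/n-q_n)/\varepsilon_n$ is a subgradient of $\Sn_n(\cdot,N/n)$ at $F(q_n)$.

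The vectors $F(q_n)$ are bounded, and the convex functions $\Sn_n$ converge locally uniformly. The subgradients are therefore locally bounded, and $q_n-N/n\to0$. As $N/n\to p$, every limit point of $-s_n$ is a subgradient of $\Sn(\cdot,p)$ at $b+Gp$.

Fix $G$. Convex functions are differentiable almost everywhere, so Fubini's theorem shows that, for almost every $b$, this subgradient is unique for almost every $p$. For such $b$, Proposition \ref{prop:loop} applies with $s(p)=-\Sn_F(b+Gp,p)$, where subscripts denote derivatives. Write $p_i=e^{\theta_i}/\sum_je^{\theta_j}$ with $\theta\in\R^K$. Since $\mathbf 1'\Sn_F=0$,
\[
\omega=-\sum_i\Sn_{F_i}(b+Gp,\,p)\,d\theta_i .
\]

\emph{Two identities.} Suppose that (ii) fails. Then $\omega$ is closed for every $G$ and almost every $b$. Integrate against test functions of $b$, and change variables from $(b,\theta)$ to $(F,\theta)$, where $F=b+Gp$. Since $\partial p/\partial\theta=\Gamma$, the matrix of distributions
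\[
\Sn_{F\theta}+\Sn_{FF}\,G\,\Gamma
\]
is symmetric. This expression is affine in $G$, and the positive definite matrices form an open subset of the symmetric ones. Consequently,
\begin{equation}\label{eq:two}
\Sn_{F\theta}\text{ is symmetric},\qquad\text{and}\qquad\Sn_{FF}\,G\,\Gamma\text{ is symmetric for every symmetric }G .
\end{equation}

\emph{The Hessian is a multiple of $\Gamma$.} Let $Q$ be a symmetric matrix with $Q\mathbf 1=0$ such that $QG\Gamma$ is symmetric for all symmetric $G$. Taking $G=vv'$ shows that $Qv$ is a multiple of $\Gamma v$ for every nonzero $v\perp\mathbf 1$. Since $\Gamma$ is invertible on $\mathbf 1^\perp$, it follows that $Q$ is a multiple of $\Gamma$. These linear conditions on $Q$ have smooth coefficients and constant rank, so the conclusion also holds for distributions. Thus $\Sn_{FF}=\lambda\Gamma$ for a scalar distribution $\lambda(F,\theta)$.

\emph{The multiple is constant.} Symmetry of third derivatives gives $\lambda_{F_k}\Gamma_{ij}=\lambda_{F_i}\Gamma_{kj}$, so $\lambda_F$ is parallel to every column of $\Gamma$. Any two columns are linearly independent because $K\ge3$. Hence $\lambda_F=0$, and the continuous function $\Sn$ is a polynomial of degree at most two in $F$. Its constant and linear terms vanish because $\Sn\ge\Sn(0,p)=0$. Therefore
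\[
\Sn=\tfrac12\lambda(\theta)F'\Gamma F,\qquad \Sn_F=\lambda\,\Gamma F=\lambda\,\nabla_\theta(p'F).
\]
The first identity in \eqref{eq:two} now says that $\lambda_\theta$ is parallel to $\Gamma F$ for every $F$. As before, this forces $\lambda_\theta=0$, which proves (i).
\end{proof}

\subsection{The size of the robustness parameter}

The penalty model \eqref{eq:dro} with a non-random parameter $\delta_n\to0$ satisfies (i). It can still be inadmissible if $\delta_n$ is too large. The next result, proved in Appendix \ref{app:scale}, is a uniform counterpart of the pointwise comparison in \cite{Lam}.

\begin{proposition}\label{prop:scale}
Suppose that $\beta$ is not identically zero. If $\delta_n$ is non-random, $\delta_n\to0$, and $n\delta_n\ge n^a$ for some $a>0$, then $x(\delta_n,\PP_n)$ is inadmissible.
\end{proposition}

\subsection{Summary}

Consider a worst-case model with $\varepsilon_n\ge c/n$. If it is admissible for every problem, then its sensitivity is a constant multiple of the variance. Conversely, the smooth $\phi$-divergence penalty with $\delta=\lambda/n$ has such a sensitivity and is admissible for every problem. The order $1/n$ cannot be replaced by $n^{-\gamma}$ for any $\gamma\in(0,1)$.

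\section{Calibration of robust optimization models}\label{sec:calibration}

We return to the penalty model, and let $\delta_n=\delta_n(\PP_n)$ depend on the data and on the reward function. If $\delta_n/\varepsilon_n$ converges to $\Delta$, then \eqref{eq:Q} gives $s_i=-\Delta\,p_i(F_i-V)$. By \eqref{eq:envelope}, the form \eqref{eq:omega} becomes
\[
\omega=-\Delta\,dV,\qquad\text{so that}\qquad d\omega=-d\Delta\wedge dV .
\]
Proposition \ref{prop:loop} therefore gives a first converse to Theorem \ref{thm:adm}.

\begin{theorem}\label{thm:exact}
Let $\Y$ be finite, let $\Delta$ be smooth on an open set $U\subset\Sx^\circ$, and let $0<\varepsilon_n\to0$. Suppose that $\delta_n(\PP_n)/\varepsilon_n-\Delta(\PP_n)\to0$ uniformly over $\PP_n\in U$. If $d\Delta\wedge dV\ne0$ at some point of full rank in $U$, then $x(\delta_n,\PP_n)$ is dominated with margin $\varepsilon_n^2$.
\end{theorem}

\subsection*{Many scenarios}

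When there are more than $d+1$ scenarios, a change of decision can move the reward vector in only $d$ directions. The transfers used in Proposition \ref{prop:loop} are then unavailable, and we have to generate the missing directions by commutators.

A \emph{smooth statistic} is a function $\Phi(\PP)=\tau(\E_\PP[\bar t(Y)])$, where $\bar t$ is a bounded measurable vector-valued function and $\tau$ is smooth on an open set $O$. Its domain is $\{\PP:\E_\PP[\bar t(Y)]\in O\}$. For finite $\Y$, this is simply a smooth function of $p$. Let $X_j\Phi$ be the derivative of $\Phi$ at $s=0$ when $\PP$ is reweighted by $1+s\,\partial_{x_j}f(x(\PP),\cdot)$. The envelope theorem gives $X_jV=\beta_j$. Hence the vector fields
\[
W_{ij}=\beta_jX_i-\beta_iX_j
\]
leave the optimal value unchanged.

We call a finite-scenario problem \emph{controllable} if, at a dense set of points of $\Sx^\circ$, we have $\beta\ne0$ and the $W_{ij}$ together with their iterated Lie brackets span the tangent space of the level surface of $V$.

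\begin{theorem}\label{thm:general}
Let $\Delta$ be a smooth statistic with domain $U$. Suppose that, for some $\eta>0$, we have $\delta_n(\PP_n)=\Delta(\PP_n)/n+O(n^{-1-\eta})$ uniformly over $\PP_n\in U$. Then $x(\delta_n,\PP_n)$ is inadmissible in each of the following cases.
\begin{enumerate}
\item[(a)] The set $\Y$ is finite, the problem is controllable, and $d\Delta\wedge dV\neq0$ somewhere in $U$.
\item[(b)] The space $\Y$ is arbitrary, $f(x,y)=b(y)+a(y)'x-\ell(x)$, and $W_{ij}\Delta\ne0$ somewhere in $U$ for some $i$ and $j$.
\end{enumerate}
In both cases there are smooth statistics $k$ and $\psi\ge0$, with $\psi\not\equiv0$, such that the rule $x(\delta_n,\PP_n)+k(\PP_n)/n$ satisfies
\[
n^2D_n(\PP)\ge\psi(\PP)-O\big(n^{-\min(\eta,1)}\big)
\]
uniformly over all distributions $\PP$ on $\Y$.
\end{theorem}

\begin{proposition}\label{prop:generic}
Let $\Y$ have $K\ge3$ elements, and suppose that $d\ge3$ or $K\le d+1$. Among the real-analytic rewards that satisfy Assumption \ref{ass:f}, the controllable ones form an open and dense set in the topology of locally uniform convergence of all derivatives.
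\end{proposition}

The proofs are in Appendices \ref{app:general} and \ref{app:generic}. Combining Theorem \ref{thm:general}(a) with Theorem \ref{thm:adm} gives a characterization.

\begin{corollary}\label{cor:iff}
Consider a controllable problem, and let $\Delta\ge0$ be smooth on the closed simplex. The calibration $\delta_n=\Delta(\PP_n)/n$ is admissible if and only if $d\Delta\wedge dV=0$.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Uncertainty sets}

For an uncertainty set, $R_n$ is positively homogeneous in $F$, and hence so is $\Sn$. A nonzero sensitivity of this kind is never a multiple of the variance, so case (ii) of Theorem \ref{thm:main} applies. Some standard sets on $K$ scenarios are listed below.

\begin{center}
\begin{tabular}{lll}
\hline
Uncertainty set & Radius & $\Sn(F,p)$\\
\hline
Smooth $\phi$-divergence ball & $\varepsilon_n^2$ & $\sqrt{2\Var_p[F]}$\\
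Total variation ball & $\varepsilon_n$ & $\max_iF_i-\min_iF_i$\\
$1$-Wasserstein ball & $\varepsilon_n$ & $\max_{i\ne j}|F_i-F_j|/\mathrm{dist}(i,j)$\\
\hline
\end{tabular}
\end{center}

Calibrating any of these sets to a fixed confidence level makes $\varepsilon_n$ of order $n^{-1/2}$. The margin of domination is then $1/n$.

\subsection{Example 2: Cross-validation and the bootstrap}

Let $f(x,y)=-\frac12|x-y|^2$, so that the problem is to estimate a mean. We consider three ways of choosing $\delta$.
\begin{itemize}
\item \emph{Cross-validation} maximizes $\LOO_{n-1}(x(\delta,\cdot);\PP_n)$ over $\delta\in[0,\bar\delta]$.
\item \emph{The bootstrap} maximizes $\mu_n(x(\delta,\cdot);\PP_n)$ over the same interval. This is the mean computed by Algorithm 1 of \cite{GKL21} with infinitely many resamples.
\item \emph{The constrained model} uses a $\phi$-divergence ball of non-random radius $r_n$.
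\end{itemize}

\begin{theorem}\label{thm:example}
Let $\Y\subset\R^d$ be bounded and not contained in a line, and let $\bar\delta>0$ be sufficiently small.
\begin{enumerate}
\item[(a)] Cross-validation, the bootstrap, and the constrained model with $r_n=r/n^2$ and $r>0$ are all inadmissible.
\item[(b)] If $\Y$ has three points, then cross-validation and the bootstrap are dominated with margin $n^{-2}$. The constrained model with any radius $0<r_n\to0$ is dominated with margin $r_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:example}. Near the distributions used there, both resampling methods estimate the best non-random $\delta$ with a relative error that tends to zero. They are inadmissible because the quantity that they estimate varies along the level curves of $V$.

\section{Conclusions}\label{sec:conclusions}

Variance regularization is usually viewed as a consequence of choosing a smooth $\phi$-divergence. We have shown that it is forced by the requirement that a worst-case model should not be dominated out-of-sample. The same requirement generically forces a robustness parameter of order $1/n$ to depend on the data only through the optimal value. Both facts arise because the optimal reward vector is the gradient of the optimal value.

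Our results have two limitations. Domination without an error term is proved only at points of full rank; with more scenarios, the improved rule may lose $O(n^{-2-\eta})$. Also, we do not characterize the admissible calibrations for generic problems with two decision variables and more than three scenarios, or for general rewards on infinite sample spaces.

\appendix

\section{Proof of Proposition \ref{prop:expansion}}\label{app:expansion}

Let $\zeta$ be the local inverse of $\phi'$ near $1$, so that $\zeta(z)=1+z+O(z^2)$. Consider the following equations in $(x,v)\in\R^d\times\R$:
\[
\E_\PP\big[\zeta(-\delta(f-v))\,\nabla_xf\big]=0,\qquad \delta^{-1}\E_\PP\big[1-\zeta(-\delta(f-v))\big]=0 .
\]
They extend smoothly to $\delta=0$. There the solution is $(x(\PP),V(\PP))$, and the Jacobian is $\mathrm{diag}(-H,-1)$. The inverse of this Jacobian is bounded uniformly in $\PP$, as are the derivatives of the equations near the solution. The equations are also linear in $\PP$. The implicit function theorem therefore gives a solution on a common interval $[0,\delta_0]$, with the stated smoothness.

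Define $d\QQ/d\PP=\zeta(-\delta(f-v))$. The second equation shows that $\QQ$ is a probability measure, and by convexity it solves the inner problem in \eqref{eq:dro}. The first equation says that $x=x(\QQ)$. Thus $(x,\QQ)$ is a saddle point, and $x$ is the unique solution of \eqref{eq:dro}. Differentiating at $\delta=0$ gives \eqref{eq:Q} and \eqref{eq:x}. \qed

\section{Proof of Theorem \ref{thm:adm}}\label{app:adm}

Let $\hat x$ be the robust rule, and suppose that $\tilde x$ satisfies $n^2D_n\ge-t_n$, where $t_n=Cn^{-\eta}$. Fix $\Y_0$ with $K$ elements. We show that $n^2\int D_n\,dp\to0$. If $K=1$, the robust decision is optimal and there is nothing to prove, so let $K\ge2$. By concavity, averaging $\tilde x$ over the orderings of the sample can only increase $D_n$. We may therefore assume that $\tilde x$ depends only on the counts $N$.

\medskip\noindent{\it The Bayes inequality:} Put $u(N)=n(\tilde x_n(N)-\hat x_n(N))$, and let $n^{-1/2}\le\alpha\le1/\log n$. Let $m_\alpha(N)$ be the marginal mass of $N$ under the prior \eqref{eq:prior}. The decision $\hat x_n$ maximizes the expected reward under $\QQ(\delta_n,\PP_n)$. Proposition \ref{prop:bayes} therefore gives $|\sum_i\bar p_i\nabla_xf(\hat x_n,i)|\le C\alpha/n$. By strong concavity,
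\begin{equation}\label{eq:bayesineq}
n^2\int D_n\,d\Pi_\alpha\le\sum_Nm_\alpha(N)\Big(C\alpha|u(N)|-\frac\sigma2|u(N)|^2\Big).
\end{equation}

\medskip\noindent{\it The marginal masses:} For $1\le l\le n$,
\[
\frac{\alpha(\alpha+1)\cdots(\alpha+l-1)}{l!}=\frac\alpha l\prod_{j=1}^{l-1}\Big(1+\frac\alpha j\Big).
\]
This lies between $\alpha/l$ and $C\alpha/l$, and the same estimate holds with $K\alpha$ in place of $\alpha$. The function $w$ is bounded above and below. The Dirichlet-multinomial formula then shows that, if $N$ has exactly $k$ positive entries,
\[
c\,\alpha^{k-1}\nu(N)\le m_\alpha(N)\le C\alpha^{k-1}\nu(N),\qquad\text{where}\quad\nu(N)=\frac n{\prod_{i:N_i>0}N_i}.
\]
The largest entry of $N$ is at least $n/K$ and is determined by the other entries. Hence $\Lambda:=\sum_N\nu(N)$ satisfies $1\le\Lambda\le C(\log n)^{K-1}$.

\medskip\noindent{\it Induction on the size of the support:} Let $E_k$ be the sum of $\nu(N)|u(N)|^2$ over all $N$ with exactly $k$ positive entries. Fix $1\le j\le K$. In \eqref{eq:bayesineq}, bound the terms with $k<j$ by dropping the negative part and using the Cauchy--Schwarz inequality. For the terms with $k\ge j$, use
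\[
C\alpha|u|-\frac\sigma2|u|^2\le C'\alpha^2-\frac\sigma4|u|^2 .
\]
This gives
\begin{equation}\label{eq:induction}
\int(n^2D_n+t_n)\,d\Pi_\alpha+c\,\alpha^{j-1}E_j\le C\Big(t_n+\sum_{k<j}\sqrt{\Lambda E_k}+\alpha^{j+1}\Lambda\Big).
\end{equation}
Both terms on the left are nonnegative, and the $E_k$ do not depend on $\alpha$.

Suppose that $t_n+\sum_{k<j}\sqrt{\Lambda E_k}=O(n^{-\gamma})$ for some $\gamma\in(0,1]$. This is true for $j=1$. Choose $\alpha=n^{-\gamma/(j+1)}$, which is in the permitted range for large $n$. The right side of \eqref{eq:induction} is then $O(\alpha^{j+1}\Lambda)$, so $E_j=O(\alpha^2\Lambda)$. The hypothesis therefore holds for $j+1$, with a smaller $\gamma$.

Finally, take $j=K$ and the corresponding $\alpha$. The density of $\Pi_\alpha$ is at least $c\,\alpha^{K-1}$ on the whole simplex. Hence \eqref{eq:induction} gives
\[
0\le\int(n^2D_n+t_n)\,dp\le C\alpha^2\Lambda\longrightarrow0 .
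\]
Thus the second condition in \eqref{eq:improve} fails for every $\Y_0$. \qed

\section{Proof of Proposition \ref{prop:loop}}\label{app:loop}

A \emph{node} is a vector of counts $M$ with sum $n+1$. Its total score is
\[
T(M)=\sum_kM_k\,f(\hat x_n(M-e_k),k)=(n+1)\,\LOO_n\big(\hat x;M/(n+1)\big).
\]
All the count vectors used below lie, after normalization, in a fixed compact subset of $U$, and $n$ is large.

\medskip\noindent{\it One transfer:} Fix $N$ and $i\ne j$, and write $q=q_n(N)$. By the full rank assumption, the only linear relation among the gradients at $x(q)$ is $\sum_kq_k\nabla_xf(x(q),k)=0$. The map $x\mapsto(f(x,k))_{k\ne j}$ is therefore a submersion at $x(q)$. So for small $t\ge0$ there is a displacement $u$, with $|u|\le Ct$, that lowers the reward in scenario $i$ by exactly $t$ and leaves it unchanged in every scenario $k\notin\{i,j\}$.

The gradient of $\sum_kq_kf(\cdot,k)$ vanishes at $x(q)$, so this sum falls by at most $Ct^2$. The reward in scenario $j$ must then rise by at least $(q_i/q_j)\,te^{-Ct}$. By compactness, the constants and the permitted range of $t$ are uniform.

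Let $M=N+e_i$ and $M'=N+e_j$, and take $t=z/M_i$. Displacing $\hat x_n(N)$ by $u$ lowers $T(M)$ by $z$, raises $T(M')$ by at least $z\,r\,e^{-Cz/n}$, and changes no other total score. The rate of exchange is
\begin{equation}\label{eq:rate}
r=\frac{M'_j\,q_i}{M_i\,q_j}=\frac{\prod_kM'_k}{\prod_kM_k}\cdot\frac{q_i/N_i}{q_j/N_j}.
\end{equation}
We call this a transfer of $z$ along the edge $M\to M'$.

\medskip\noindent{\it Profitable loops:} Use $p_1,\dots,p_{K-1}$ as coordinates. We claim that there are a coordinate square with some side length $\tau>0$, an orientation of this square, and a box $B$ of base points, such that all the translated squares lie in a compact subset of $U$ and
\begin{equation}\label{eq:circ}
\int_B\Big(-\oint_{\text{square at }p}\omega\Big)\,dp>0 .
\end{equation}
Otherwise, the circulation around each small coordinate square would vanish for almost every base point. Every local mollification of $\omega$ would then be closed, and so would $\omega$.

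For each node $M$ with $M/(n+1)\in B$, consider the corresponding lattice square based at $M$, with $L=\lfloor\tau n\rfloor$ edges on each side. Let $\mathcal C_n(M)$ be the sum of $\log r$ over its $4L$ edges. The first factor in \eqref{eq:rate} telescopes around the loop, so
\[
\frac{\mathcal C_n(M)}{n\varepsilon_n}=\frac1n\sum_{\text{edges}}\Big(\frac{s_{n,i}(N)}{N_i/n}-\frac{s_{n,j}(N)}{N_j/n}\Big)+O(\varepsilon_n).
\]
Average this over $M$. Each side of the square contributes an integral over $B\times[0,\tau]$ of step functions that are uniformly bounded and converge almost everywhere. By dominated convergence, the average tends to a positive multiple of \eqref{eq:circ}. Since $|\mathcal C_n|\le Cn\varepsilon_n$, there is $c_0>0$ such that at least $cn^{K-1}$ of the loops satisfy $\mathcal C_n\ge2c_0n\varepsilon_n$. Call these loops profitable.

\medskip\noindent{\it The flow around one loop:} We will transfer at most $\bar z=a\,n\varepsilon_n$ along each edge, where $a>0$ is a small constant. Number the edges of a profitable loop periodically, and put $g_m=\log r_m-C\bar z/n$. For $a$ small enough, the sum of the $g_m$ over one period is at least $c_0n\varepsilon_n$. Define
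\[
z_m=\bar z\,\exp\Big(\min_{l\ge0}\,(g_{m-1}+\dots+g_{m-l})\Big),
\]
where the empty sum is zero. The minimum exists because the sum over a period is positive. The sequence $z_m$ is periodic, and it satisfies $z_{m+1}=\min\{\bar z,\,z_me^{g_m}\}$.

Transfer $z_m$ along edge $m$. The node between edges $m$ and $m+1$ receives at least $z_me^{g_m}$ and pays $z_{m+1}$, so its surplus is nonnegative. Let $b_m=\log(z_me^{g_m}/z_{m+1})\ge0$. If $b_m>0$, then $z_{m+1}=\bar z$, and the surplus is at least $\bar z\,b_m$. Over one period, $\sum_mb_m=\sum_mg_m$. The total surplus of the loop is therefore at least $a\,c_0\,n^2\varepsilon_n^2$.

\medskip\noindent{\it Superposition:} A given $N$ is used by at most $4L$ transfers, because $N$ and the position of the edge within the loop determine the base point. Define
\[
\tilde x_n(N)=\hat x_n(N)+\frac1{4L}\sum u ,
\]
where the sum is over the displacements of all transfers that use $N$. This is a convex combination of $\hat x_n(N)$ and the displaced decisions. By concavity of $f$, the total score of each node increases by at least $1/(4L)$ times the sum of its surpluses over the profitable loops.

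Hence no leave-one-out score decreases, and $\sum_MT(M)$ increases by at least $cn^K\varepsilon_n^2$. When $p$ is uniform on the simplex, the counts of $n+1$ observations are uniform on the $\binom{n+K}{K-1}$ nodes. It follows from \eqref{eq:loo} that $\int D_n\,dp\ge c\,\varepsilon_n^2$. \qed

\section{Proof of Proposition \ref{prop:scale}}\label{app:scale}

Let $\chi:\Sx(\Y)\to[0,1]$ be smooth and not identically zero, with $\kappa\ge c$ on its support. Fix an integer $m\ge3/a$, and put $\psi=\chi^m$. Write $\delta=\delta_n$, and define
\[
\tilde x_n=(1-\psi(\PP_n))\,x(\delta,\PP_n)+\psi(\PP_n)\,x(\PP_n).
\]
By concavity, the gain in leave-one-out score at $P$ is at least $\E_P[\psi(P^{-Y})\,g(Y)]$, where
\[
g(y)=f(x(P^{-y}),y)-f(x(\delta,P^{-y}),y).
\]
Proposition \ref{prop:expansion} gives $|g|\le C\delta$ and $\E_P[g]=\frac12\delta^2\kappa(P)+O(\delta/n+\delta^3)$. Moreover, $|\psi(P^{-y})-\psi(P)|\le C(\chi(P)+1/n)^{m-1}/n$. For large $n$, the gain is therefore at least
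\[
c\,\delta^2\chi^m-C\frac\delta n\Big(\chi+\frac1n\Big)^{m-1}\ \ge\ \frac c2\,\delta^2\chi^m-C'\delta^2(n\delta)^{-m}.
\]
To verify this inequality, consider separately whether or not $\chi$ exceeds a large multiple of $1/(n\delta)$. The last term is $O(n^{-3})$, so \eqref{eq:improve} follows from \eqref{eq:loo}. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

We may assume that $\eta\le1$. In both cases, $f(x,y)=u(x)'t(y)$ with $t$ bounded. In (a), take $t$ to be the vector of scenario indicators, and in (b), take $t=(a,b,1)$. By the implicit function theorem, $x$, $V$, $H$ and $\beta$ are smooth statistics.

\medskip\noindent{\it Vector fields:} Let $T_l$ denote differentiation with respect to $\theta_l$, at $\theta=0$, along the tilted distributions $d\PP_\theta\propto e^{\theta't}d\PP$. The $T_l$ commute, and they map smooth statistics to smooth statistics. A \emph{field} is an operator $Z=\sum_lc_lT_l$ whose coefficients are smooth statistics. Put
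\[
h_Z(\PP,y)=c(\PP)'\big(t(y)-\E_\PP[t]\big),
\]
and let $\partial_y$ denote differentiation with respect to $\PP$ in the direction $e_y-\PP$. Then
\begin{equation}\label{eq:div}
Z\Phi=\E_\PP\big[h_Z(\PP,Y)\,\partial_Y\Phi\big],\qquad \dv Z:=\sum_lT_lc_l=\E_\PP\big[\partial_Yh_Z(\PP,y)\big|_{y=Y}\big].
\end{equation}
Both expressions depend only on $h_Z$. The operator $X_j$ is the field with $h(\PP,y)=\partial_{x_j}f(x(\PP),y)$.

Define $\mathcal L_Z\psi=\dv(\psi Z)$. Because the $T_l$ commute, the usual identity for the divergence in flat coordinates applies:
\begin{equation}\label{eq:commutator}
[\mathcal L_Z,\mathcal L_W]=\mathcal L_{[Z,W]} .
\end{equation}

\medskip\noindent{\it The gain from a perturbation:} Let $k$ be an $\R^d$-valued smooth statistic that vanishes unless the moments defining $\Delta$ lie in a fixed compact subset of their domain. Let $\hat x_n=x(\delta_n,\PP_n)$ and $\tilde x_n=\hat x_n+k(\PP_n)/n$, and write $k\cdot X=\sum_jk_jX_j$. By \eqref{eq:x}, on the support of $k$ we have
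\[
\hat x_n=x(\PP_n)-\Delta H^{-1}\beta/n+O(n^{-1-\eta}).
\]
Taylor's theorem then gives, uniformly over data sets,
\[
\LOO_n(\tilde x;P)-\LOO_n(\hat x;P)=\frac1n\E_P\big[h_{k\cdot X}(P^{-Y},Y)\big]+\frac1{n^2}\Big(\Delta\beta'k-\frac12k'Hk\Big)+O(n^{-2-\eta}).
\]
Now $P^{-Y}=P-(e_Y-P)/n$ and $\E_P[h_{k\cdot X}(P,Y)]=0$. Using \eqref{eq:div}, we obtain
\begin{equation}\label{eq:gain}
n^2\big(\LOO_n(\tilde x;P)-\LOO_n(\hat x;P)\big)=\mathcal Ak-\tfrac12k'Hk+O(n^{-\eta}),
\end{equation}
where
\[
\mathcal Ak:=-\dv(k\cdot X)+\Delta\,\beta'k .
\]

\medskip\noindent{\it A right inverse of $\mathcal A$:} We work in a small neighborhood of a distribution $\PP_0$, specified by finitely many moments. Let $\mathcal I$ be the set of operators $\mathcal A\circ\mathcal R$, where $\mathcal R$ is a linear differential operator in the $T_l$ that maps scalar statistics to $\R^d$-valued ones. The set $\mathcal I$ is closed under sums and under composition on the right with scalar differential operators. In particular, it is closed under commutators.

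If $Z=v\cdot X$, then taking $\mathcal R\psi=\psi v$ shows that $-\mathcal L_Z+\Delta\,(ZV)\in\mathcal I$. Therefore $\mathcal L_Z\in\mathcal I$ whenever $Z=v\cdot X$ and $ZV=0$. If $\beta(\PP_0)\ne0$, the field $Z_0=\beta\cdot X/|\beta|^2$ satisfies $Z_0V=1$, so we also have $\mathcal L_{Z_0}-\Delta\in\mathcal I$.

We claim that we can choose $\PP_0$ and a field $W$ so that
\begin{equation}\label{eq:claim}
\beta(\PP_0)\ne0,\qquad W\Delta(\PP_0)\ne0,\qquad \mathcal L_W\in\mathcal I,\qquad \mathcal L_{[W,Z_0]}\in\mathcal I .
\end{equation}
Note first that $WV=0$ implies $[W,Z_0]V=0$.

In case (a), choose an interior point $\PP_0$ at which $d\Delta\wedge dV\ne0$ and the controllability conditions hold. Near this point, every field that annihilates $V$ is a smooth combination of the $W_{ij}$ and their iterated brackets. By \eqref{eq:commutator}, its operator $\mathcal L$ belongs to $\mathcal I$. Take any such field $W$ with $W\Delta(\PP_0)\ne0$.

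In case (b), take $W=W_{ij}$ and a point $\PP_0$ at which $W\Delta\ne0$. Necessarily $\beta(\PP_0)\neq0$. Here $X_j=T_j$, so the $X_j$ commute and $[W,Z_0]$ again has the form $v\cdot X$. This proves \eqref{eq:claim}.

By \eqref{eq:commutator},
\[
\mathcal L_{[W,Z_0]}-[\mathcal L_W,\,\mathcal L_{Z_0}-\Delta]=W\Delta,
\]
where the right side is a multiplication operator. The left side belongs to $\mathcal I$. Composing with multiplication by $1/(W\Delta)$, we obtain a differential operator $\mathcal R$ such that $\mathcal A\mathcal R\psi=\psi$ near $\PP_0$.

\medskip\noindent{\it The improved rule:} Let $r\ge1$ bound the order of $\mathcal R$. Let $\chi\geq 0$ be a smooth bump function of the finitely many moments that enter $\Delta$ and $\mathcal R$, with small support and $\chi(\PP_0)>0$. For $s>0$, put $k=s\,\mathcal R(\chi^{2r})$, extended by zero. Then $|k|\le Cs\chi^r$ and $\mathcal Ak=s\chi^{2r}$. For $s$ small enough,
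\[
\mathcal Ak-\tfrac12k'Hk\ge\psi:=\tfrac12s\chi^{2r}
\]
at every distribution. Since $\E_\PP[\psi(\PP_{n+1})]=\psi(\PP)+O(1/n)$ uniformly in $\PP$, the stated bound follows from \eqref{eq:gain} and \eqref{eq:loo}. By the law of large numbers, $\psi$ is positive at some finitely supported distribution. Hence \eqref{eq:improve} holds. \qed

\section{Proof of Proposition \ref{prop:generic}}\label{app:generic}

Write a field as $\sum_yh_y(p)\,\partial/\partial\theta_y$, where $p_y\propto e^{\theta_y}$ and the vector $h$ is defined modulo $\mathbf 1$. The field $X_j$ has $h_y=\partial_{x_j}f(x(p),y)$. For an analytic reward, $\beta$ and the coefficients of all brackets of the $W_{ij}$ are analytic on the \emph{closed} simplex.

It follows that a problem is controllable if and only if, at a single point of the closed simplex, $\beta\ne0$ and these coefficient vectors have rank at least $K-2$ modulo $\mathbf 1$. This condition involves finitely many derivatives of $f$, and it is open. It remains to arrange it by an arbitrarily small perturbation.

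Let $K_0=\min(K,d+1)$. Let $p^\circ$ be uniform on the first $K_0$ scenarios, and put $x^\circ=x(p^\circ)$. By adding a polynomial times $e^{-|x-x^\circ|^2}$ to $f(\cdot,y)$, we can make any small change to finitely many of its derivatives at $x^\circ$, while preserving Assumption \ref{ass:f}.

First make the gradients of the first $K_0$ scenarios affinely independent, keeping their sum equal to zero. Then make their rewards not all equal. Now $\beta\ne0$ at $p^\circ$, and the $W_{ij}$ span the fields $a\cdot X$ with $a\perp\beta$. In the first $K_0$ coordinates, these have rank $K_0-2$ modulo $\mathbf 1$. If $K=K_0$, we are done.

Suppose that $r=K-d-1\ge1$, so that $d\ge3$. Differentiating the optimality condition shows that the field $a\cdot X$ moves $x(p)$ with velocity $Ja$, where $J=H^{-1}\Var_p[\nabla_xf]$ is invertible at $p^\circ$. Choose linearly independent vectors $a,\tilde a\perp\beta(p^\circ)$. Perturb the Hessians of the first $d+1$ scenarios so that $Ja$ is not parallel to $a$. Let $Z$ and $B_0$ be constant linear combinations of the $W_{ij}$ that equal $a\cdot X$ and $\tilde a\cdot X$ at $p^\circ$. Define $B_m=[Z,B_{m-1}]$ for $m\ge1$.

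All these fields are tangent to the face spanned by the first $d+1$ scenarios. Their action on that face does not involve the remaining rewards. For $y>d+1$, the $y$th coefficient of $B_m$ at $p^\circ$ is therefore a linear differential operator applied to $f(\cdot,y)$ at $x^\circ$. This operator depends only on the first $d+1$ rewards. By induction on $m$, it has order $m+1$ and principal symbol
\[
(\xi'Ja)^{m-1}\big[(\xi'Ja)(\xi'\tilde a)-(\xi'J\tilde a)(\xi'a)\big].
\]
The symbol is not identically zero, because the linear form $\xi'a$ divides neither $\xi'Ja$ nor $\xi'\tilde a$.

By affine independence, there are $a_m\in\R^d$ and $c_m\in\R$ such that the first $d+1$ coefficients of $B_m-a_m\cdot X-c_m\mathbf 1$ vanish at $p^\circ$. Since $B_mV=0$, we have $a_m\perp\beta$. For $m=1,\dots,r$, the remaining coefficients form an $r\times r$ matrix. Its column $y$ is an affine function of the derivatives of $f(\cdot,y)$ at $x^\circ$. This affine function is surjective, because its components have the distinct orders $2,\dots,r+1$.

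Small perturbations of the last $r$ rewards therefore make the matrix invertible. The total rank is then $(d-1)+r=K-2$. \qed

\section{Proof of Theorem \ref{thm:example}}\label{app:example}

The reward has the form in Theorem \ref{thm:general}(b), with $a(y)=y$ and $H=I$. Put $\rho=\sum_jX_j\beta_j$. Both $\rho$ and $\kappa=|\beta|^2$ are polynomials in the moments of $Y$.

\medskip\noindent{\it The three calibrations:} Let $P$ be the empirical distribution of $n+1$ points. Expand in $\delta$ and $1/n$, using Proposition \ref{prop:expansion} and \eqref{eq:div}. This gives
\begin{equation}\label{eq:cv}
\LOO_n(x(\delta,\cdot);P)-\LOO_n(x(0,\cdot);P)=\frac\delta n\rho(P)-\frac{\delta^2}2\kappa(P)+O\Big(\frac\delta{n^2}+\frac{\delta^2}n+\delta^3\Big).
\end{equation}
The cross-validation criterion therefore has this expansion with $P=\PP_n$. By \eqref{eq:loo}, the bootstrap criterion is the average of \eqref{eq:cv} over resamples of size $n+1$ from $\PP_n$. Averaging changes $\rho$ and $\kappa$ by $O(1/n)$, so the bootstrap criterion has the same expansion.

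Consider a set of distributions on which $\rho$ and $\kappa$ exceed a positive constant, and put $\delta=s/n$. After multiplication by $n^2$, either criterion equals
\[
s\rho-\tfrac12s^2\kappa+O\big((s+s^2+s^3)/n\big),\qquad\text{where}\quad s^3/n\le\bar\delta s^2 .
\]
If $\bar\delta$ is small, every maximizer $s$ is bounded, and hence equals $\rho/\kappa+O(n^{-1/2})$. Both methods thus give $\delta_n=\Delta(\PP_n)/n+O(n^{-3/2})$ with $\Delta=\rho/\kappa$.

For the constrained model, let $v(\PP)=\Var_\PP[f(x(\PP),Y)]$. By \eqref{eq:Q}, the divergence of $\QQ(\delta,\PP)$ from $\PP$ is $\frac12\delta^2v+O(\delta^3)$. Where $v$ exceeds a positive constant, this divergence equals $r_n$ for some $\delta_n=\sqrt{2r_n/v}+O(r_n)$. The saddle point of the penalty model is then a saddle point of the constrained model. So in this case $\Delta=\sqrt{2/v}$ and $\varepsilon_n=\sqrt{r_n}$.

\medskip\noindent{\it Distributions on a triangle:} Choose three non-collinear points of $\Y$. After a rigid motion, they lie in the plane of the first two coordinates, on a circle of radius $R$ centered at the origin. A distribution on these points is determined by its mean $m\in\R^2$. Its covariance is
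\[
\Sigma=A_0+A_1(m)-mm',
\]
where $A_0$ is constant and $A_1$ is linear. We have $\tr\Sigma=R^2-|m|^2$, so $V=\frac12(|m|^2-R^2)$. The level curves of $V$ are therefore circles.

Under exponential tilting, the derivative of $m$ is $\Sigma$, and the derivative of $\Sigma$ is the symmetric tensor of third cumulants. Hence
\[
\beta=\Sigma m,\qquad \kappa=|\Sigma m|^2,\qquad \rho=\tr\Sigma^2-2m'\Sigma m,\qquad v=m'\Sigma m .
\]
At the midpoint of a side, $\Sigma m=0$ and so $\rho>0$. There is consequently an open subset $U_0$ of the interior of the triangle on which $\rho$, $\kappa$ and $v$ are all positive. On $U_0$, the field $W_{12}$ is nonzero and tangent to the circles. By Theorems \ref{thm:exact} and \ref{thm:general}(b), it suffices to show that neither $\rho/\kappa$ nor $v$ has zero angular derivative throughout $U_0$.

Both are rational functions of $m$. If either had zero angular derivative on $U_0$, it would be rotation invariant on the whole plane, and in particular even. Let $m=ze$ with $|e|=1$, and put $g(e)=e'A_1(e)e$. As $z\to\infty$,
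\[
v=-z^4+gz^3+O(z^2),\qquad \tr\Sigma^2=z^4-2gz^3+O(z^2),\qquad \kappa=z^6-2gz^5+O(z^4).
\]
It follows that $\rho/\kappa=3z^{-2}+2gz^{-3}+O(z^{-4})$. The function $g$ is odd, so evenness of either $v$ or $\rho/\kappa$ would force $g\equiv0$.

To compute $g$, identify the plane with $\mathbb C$. Let $s_1,s_2,s_3$ be the elementary symmetric functions of the three vertices. Each vertex satisfies $y^3-s_1y^2+s_2y-s_3=0$ and $y\bar y=R^2$. Therefore $y^2=s_1y-s_2+s_3\bar y/R^2$ at each vertex. Since $(e'y)^2=\frac12\big(R^2+\mathrm{Re}(\bar e^2y^2)\big)$, we obtain
\[
g(e)=\tfrac12\,\mathrm{Re}\big(s_1\bar e+s_3\bar e^{\,3}/R^2\big).
\]
This is not identically zero, because $|s_3|=R^3>0$. \qed

\end{document}
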